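\documentclass[11pt,reqno]{amsart}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\uE}{\underline{\mathcal{E}}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\allowdisplaybreaks

\begin{document}

\title[Dividends with an unknown intensity of bankruptcy]{Dividends with an unknown intensity of bankruptcy: minimax impulse control for spectrally negative L\'evy processes with log-convex tails}
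\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the dividend problem with a fixed transaction cost in an Omega model whose bankruptcy rate function is unknown. The rate is bounded and vanishes at non-negative surplus, and the surplus is a spectrally negative L\'evy process whose L\'evy measure has a log-convex tail. A strategy is rated by the fraction of the informed optimum that it secures after every history. We prove that, in this sense, every strategy is dominated for all rate functions at once by a single $(c_1,c_2)$ strategy, and that the minimax problem over any family of rate functions is solved by a unique pair of levels. An explicit pair, depending only on the cost and on the root $\Phi(q)$, secures the fraction $e^{-1/e}\approx0.692$. If the L\'evy density is log-convex, another explicit pair secures a fraction $\approx0.768$, and this constant is the best possible for that class of processes. The guarantees persist for any independent bankruptcy clock, so they also cover classical and cumulative Parisian ruin.
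\end{abstract}

\maketitle

\section{Introduction}

This paper concerns De Finetti's dividend problem with a fixed cost per payment, for a company that does not know how long it will be allowed to operate with a negative surplus. We ask which strategy it should follow, and how much its ignorance costs.

Under classical ruin, the problem with a fixed cost was solved by Jeanblanc-Picqu\'e and Shiryaev \cite{JS} for Brownian motion, and by Loeffen \cite{L09} for spectrally negative L\'evy processes (SNLPs) with a log-convex L\'evy density. The solution is a double barrier strategy: each time the surplus reaches a level $c_2$, it is paid down to a level $c_1$. Later models separate bankruptcy from the first passage below zero, for instance through Parisian delays \cite{R19}. In the Omega model of Albrecher, Gerber and Shiu \cite{AGS}, a company with surplus $x<0$ fails at a rate $\omega(x)$. Li and Palmowski \cite{LP} and Vidmar \cite{V} developed its fluctuation theory for SNLPs. When the L\'evy measure has a log-convex tail, Mata and Renaud \cite{MR} solved the dividend problem without costs, and Mata \cite{M} showed that with a fixed cost exactly one double barrier strategy is optimal. Recent variants appear in \cite{AWZ,BER,XLXP}.

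In these works $\omega$ is an input, and the optimal levels depend on it. Yet $\omega$ is hard to estimate, since a company observes its own bankruptcy at most once. Robust dividend problems such as \cite{CCY} deal with uncertainty about the dynamics of the surplus. For uncertainty about $\omega$, maximising the worst-case value gives nothing new, because the value of every strategy decreases with $\omega$. We use instead the criterion that Schlag and Zapechelnyuk \cite{SZ} introduced for sequential search. The \emph{efficiency} of a strategy under $\omega$ is the fraction of the optimal value for $\omega$ that it secures from every initial surplus and after every history.

We assume throughout that the surplus is an SNLP whose L\'evy measure has a log-convex tail, and that rate functions are bounded and vanish on $[0,\infty)$. Our results are the following.
\begin{enumerate}
\item For every strategy, possibly randomised and history-dependent, there is one double barrier strategy that is at least as efficient under every $\omega$ simultaneously (Theorem \ref{thm:class}). For any family of rate functions, the best worst-case efficiency over all strategies is attained by a unique pair of levels (Theorem \ref{thm:minimax}). The optimality and uniqueness statements of \cite{M} are the case of a family with one element.
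\item Let $\beta$ be the cost, $q$ the discount rate and $\Phi$ the positive point at which the Laplace exponent equals $q$. Define $\ell>0$ by $\ell-1+e^{-\ell}=\beta\Phi$. For $b=1/e$, the strategy
\[
(c_1,c_2)=\big(b/\Phi,\ (b+\ell)/\Phi\big)
\]
has efficiency at least $e^{-b}\approx0.692$ under every $\omega$. If the L\'evy density is log-convex, the same holds for an explicit constant $b=b_0\approx0.2638$, with $e^{-b_0}\approx0.768$. No larger constant is valid for that class, even for strategies tailored to the process. The extremal case is a Brownian motion with drift and a vanishing cost (Theorem \ref{thm:universal}).
\item These guarantees remain valid if the exponential clock of the Omega model is replaced by an independent clock with any law. This includes classical ruin and cumulative Parisian ruin (Theorem \ref{thm:clock}).
\end{enumerate}
The guarantees hold in particular at time zero. The dominance and sharpness statements use the requirement that a guarantee hold after every history, and we do not claim them for a criterion imposed at time zero only. Under the tail assumption alone, the best universal constant lies in $[e^{-1/e},e^{-b_0}]$, and we do not determine it.

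Several tools are borrowed. Omega scale functions are written as mixtures of shifted scale functions in \cite{LP,MR}, and the log-convexity theorem that we use is due to Loeffen and Renaud \cite{LR}. The description of the optimal levels by an area, and their convex optimisation, have counterparts in inventory theory \cite{Zh,Zi}, as does the use of the occupation measure of the impulses \cite{HSZ}. A reduction to stationary rules for a search problem appears in \cite{SZ}. The main new steps are two. We turn the guarantees under all the different $\omega$ into inequalities for a single occupation measure that does not depend on $\omega$. We then transfer sharp pointwise estimates on scale functions to every transaction cost without loss.

The paper is organised in the following way. Section \ref{sec:prelim} formulates the problem and Section \ref{sec:scale} collects the properties of scale functions. Section \ref{sec:barrier} computes the efficiency of a double barrier strategy, and Section \ref{sec:verif} compares it with arbitrary strategies. Section \ref{sec:universal} proves the universal bounds and Section \ref{sec:clock} extends them to other clocks. Section \ref{sec:num} gives a numerical illustration.

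\section{Preliminaries}\label{sec:prelim}

\subsection{L\'evy processes}
Let $X$ be an SNLP with non-monotone paths, relative to a filtration $(\cF_t)$ that satisfies the usual conditions. The filtration may be larger than that of $X$, which allows randomisation. We write $\p_x$ and $\e_x$ when $X_0=x$. Let $\psi$ be the Laplace exponent, and let $\nu$ be the L\'evy measure of the sizes of the downward jumps. For $s>0$, let $\Phi(s)$ be the positive root of $\psi=s$. We fix $q>0$ and $\beta>0$, and write $\Phi=\Phi(q)$.

\begin{assumption}\label{A}
The function $x\mapsto\nu(x,\infty)$ is log-convex on $(0,\infty)$.
\end{assumption}

This is in force throughout. The next assumption, which is that of \cite{KRS,L09}, is stronger and is made only where stated.

\begin{assumption}\label{B}
The measure $\nu$ has a log-convex density on $(0,\infty)$.
\end{assumption}

The zero function counts as log-convex, so both assumptions hold for Brownian motion with drift. They also hold whenever $\nu$ has a completely monotone density. By H\"older's inequality, positive mixtures of log-convex functions are log-convex.

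\subsection{Strategies and bankruptcy rate functions}
A \emph{strategy} $\pi$ specifies, for each initial surplus, stopping times $0\leq T_1\leq T_2\leq\cdots$, strictly increasing while finite, and $\cF_{T_k}$-measurable payments $\xi_k\geq\beta$. The controlled surplus is $U_t=X_t-\sum_{T_k\leq t}\xi_k$. We write
\[
Y_k=U_{T_k},\qquad Z_k=Y_k+\xi_k
\]
for the surplus just after and just before the $k$th payment, and we require $Y_k\geq0$. The total paid by time $t$ is then at most $\sup_{s\leq t}X_s^+$, so $T_k\to\infty$. Discounted terms evaluated at an infinite time are zero.

Let $\cO$ be the set of bounded Borel functions $\omega\colon\reals\to[0,\infty)$ that vanish on $[0,\infty)$. It contains the bankruptcy rate functions of \cite{M,MR}. For $\omega\in\cO$ put
\[
A_t=\int_0^t\omega(U_s)\diff s,\qquad D_t=e^{-qt-A_t}.
\]
We use the same notation when no dividends are paid and $U=X$. Bankruptcy occurs when $A$ exceeds a unit exponential variable, the \emph{clock}, which is independent of $\cF_\infty$. After integrating out the clock, the performance function and the value function are
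\[
v^\omega_\pi(x)=\e_x\Big[\sum_kD_{T_k}(\xi_k-\beta)\Big],\qquad v_*^\omega(x)=\sup_\pi v_\pi^\omega(x).
\]
We will use twice the elementary identity
\begin{equation}\label{eq:restart}
e^{-qT}=D_T+\int_0^Te^{-qt}\,\omega(U_t)\,\frac{D_T}{D_t}\diff t,\qquad T\geq0.
\end{equation}

\subsection{Optimisation problem}
If the company has survived until time $t$, its continuation value is
\[
J^{\pi,\omega}_t=\e_x\Big[\sum_{T_k>t}\frac{D_{T_k}}{D_t}(\xi_k-\beta)\,\Big|\,\cF_t\Big].
\]

\begin{definition}
The efficiency $\cE(\pi,\omega)$ is the largest $\rho\in[0,1]$ such that, for all $x\in\reals$ and $t\geq0$,
\[
v_\pi^\omega(x)\geq\rho\,v_*^\omega(x)\qquad\text{and}\qquad J_t^{\pi,\omega}\geq\rho\,v_*^\omega(U_t)\quad\p_x\text{-a.s.}
\]
\end{definition}

For a non-empty family $\cC\subset\cO$, our goal is to find
\begin{equation}\label{eq:minimax}
\rho^*(\cC)=\sup_\pi\inf_{\omega\in\cC}\cE(\pi,\omega)
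\end{equation}
and a strategy that attains it. A strategy may react to the length and depth of the deficits that the company has survived, so learning about $\omega$ is allowed. However, survival never rules out any $\omega\in\cO$, which is why the same family $\cC$ is used after every history.

Measuring money in units of $1/\Phi$ replaces $X$, $\beta$ and $\omega$ by $\Phi X$, $\Phi\beta$ and $\omega(\cdot/\Phi)$. It preserves the efficiencies and both assumptions. \emph{From now on we take $\Phi=1$}, except in the statement of Theorem \ref{thm:universal}.

\section{Scale functions}\label{sec:scale}

Let $W$ be the $q$-scale function. It vanishes on $(-\infty,0)$, is continuous on $[0,\infty)$ and has Laplace transform $1/(\psi-q)$. Put $\tau_z=\inf\{t\geq0:X_t\geq z\}$. The first three facts below are standard \cite{KKR,K}, and the fourth is \cite[Theorem 1.2]{LR}.
\begin{itemize}
\item[(W1)] Let $\widetilde X$ be the Esscher transform of $X$, with exponent $\psi(1+\cdot)-q$ and L\'evy measure $e^{-z}\nu(\mathrm dz)$. It drifts to $+\infty$. Its $0$-scale function is $e^{-x}W(x)$, which increases to a finite positive limit.
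\item[(W2)] For $x\leq z$ we have $\e_x[e^{-q\tau_z}]=e^{x-z}$. The $q$-potential measure of $X$ killed at $\tau_z$ has density $e^{x-z}W(z-w)-W(x-w)$ at $w<z$.
\item[(W3)] The process $e^{-qt+X_t}$ is a martingale. So is $e^{-qt}W(X_t)$, stopped at the first passage below $0$.
\item[(W4)] If the L\'evy measure of an SNLP has a log-convex tail, then for every $s\geq0$ its $s$-scale function has a log-convex derivative on $(0,\infty)$.
\end{itemize}

\subsection{Mixtures of shifted scale functions}
Write $W_y(x)=W(x+y)$. Let $\cM$ be the set of non-zero functions
\begin{equation}\label{eq:mix}
H(x)=\kappa e^x+\int_{[0,\infty)}W_y(x)\,\mu(\mathrm dy),\qquad x\in\reals,
\end{equation}
where $\kappa\geq0$ and $\mu$ is a measure with $\int e^y\mu(\mathrm dy)<\infty$. By (W1), $e^{-x}H(x)$ is bounded and non-decreasing, and $H$ is continuous on $[0,\infty)$. We always write $h$ for the derivative of $H$ on $(0,\infty)$.

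\begin{lemma}\label{lem:shape}
Let $H\in\cM$. Then $h$ exists and is log-convex, $H\leq h$, and $e^{-x}h(x)$ is non-increasing with a positive limit. Under Assumption \ref{B}, the function $h-H$ is log-convex and non-increasing.
\end{lemma}

\begin{proof}
By Tonelli's theorem, $\kappa e^x+\int W'(x+y)\mu(\mathrm dy)$ is a density of $H$ on $(0,\infty)$. By (W4) it is log-convex. Being finite almost everywhere, it is finite and continuous. Since $e^{-x}H$ is non-decreasing, $H\leq h$. The function $e^{-x}h$ is convex. If it increased somewhere it would tend to infinity, and so would $e^{-x}H$, which is bounded. Its limit is at least that of $e^{-x}H$, hence positive.

It follows that $(h-H)'=h'-h\leq0$ almost everywhere. Under Assumption \ref{B}, the L\'evy measure of $\widetilde X$ has a log-convex density, hence a log-convex tail. By (W1) and (W4), $W'-W=e^x(e^{-x}W)'$ is then log-convex, and $h-H$ is a mixture of its shifts.
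\end{proof}

\begin{lemma}\label{lem:rep}
Let $z,C>0$, and let $p\geq0$ be a Borel function vanishing on $[0,\infty)$. Suppose that
\[
u(x)=Ce^x-\e_x\Big[\int_0^{\tau_z}e^{-qt}p(X_t)\diff t\Big]
\]
is non-negative on $(-\infty,z]$. Then $u$ agrees there with a function $H\in\cM$ for which $\mu(\mathrm dy)=p(-y)\diff y$. This $H$ is continuous on $\reals$.
\end{lemma}

\begin{proof}
Take $x<0$ and integrate $p$ against the density in (W2) over $(x,0)$ only. Since $u(x)\geq0$, this gives $e^{-z}\int_x^0W(z-w)p(w)\diff w\leq C$. Letting $x\to-\infty$,
\[
\kappa:=C-e^{-z}\int_0^\infty W(z+y)p(-y)\diff y\geq0 .
\]
As $W(z+y)\geq W(z)e^y$, the measure $\mu$ integrates $e^y$. Now (W2) gives \eqref{eq:mix}, and $H\neq0$ because $u(z)>0$. Continuity follows by dominated convergence, since $\mu$ has no atoms.
\end{proof}

\subsection{Omega scale functions}
For $\omega\in\cO$ define
\[
H^\omega(x)=e^x\,\e_x\Big[\exp\Big(-\int_0^\infty\omega(\widetilde X_t)\diff t\Big)\Big]\in(0,e^x].
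\]
By the Markov property and the Esscher change of measure, $D_tH^\omega(X_t)$ is a martingale when no dividends are paid. Stopping it at $\tau_z$ gives
\begin{equation}\label{eq:exit}
\e_x[D_{\tau_z}]=H^\omega(x)/H^\omega(z),\qquad x\leq z.
\end{equation}
Thus $H^\omega$ is, up to a constant factor, the Omega scale function of \cite{LP,V} for the rate $q+\omega$. Take $T=\tau_z$ in \eqref{eq:restart} and use the Markov property at time $t$. We obtain
\[
H^\omega(z)e^{x-z}=H^\omega(x)+\e_x\Big[\int_0^{\tau_z}e^{-qt}(\omega H^\omega)(X_t)\diff t\Big].
\]
Lemma \ref{lem:rep} applies for each $z>0$, and the resulting $\kappa$ cannot depend on $z$. Hence $H^\omega$ is continuous and
\begin{equation}\label{eq:Homega}
H^\omega\in\cM,\qquad\text{with }\ \mu(\mathrm dy)=(\omega H^\omega)(-y)\diff y .
\end{equation}

\section{Double barrier strategies}\label{sec:barrier}

\subsection{Performance function of a $(c_1,c_2)$ strategy}
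Let $\cD=\{(c_1,c_2):c_1\geq0,\ c_2>c_1+\beta\}$. We identify $c\in\cD$ with the strategy that pays the surplus down to $c_1$ whenever it is at least $c_2$. For $H\in\cM$ put
\[
g_H(c)=\frac{H(c_2)-H(c_1)}{c_2-c_1-\beta},\qquad\lambda(H)=\inf_{c\in\cD}g_H(c),\qquad V_{H,c}(x)=\frac{H(x\wedge c_2)}{g_H(c)}+(x-c_2)^+ .
\]
By \eqref{eq:exit}, $v^\omega_c$ is proportional to $H^\omega$ on $(-\infty,c_2]$. Also $v_c^\omega(x)=x-c_1-\beta+v_c^\omega(c_1)$ for $x\geq c_2$. Therefore $v_c^\omega=V_{H^\omega,c}$, as in \cite{M}.

\begin{lemma}\label{lem:area}
Let $H\in\cM$. Then $\lambda(H)$ is the unique solution $\lambda$ of
\begin{equation}\label{eq:area}
\int_0^\infty\big(1-h(x)/\lambda\big)^+\diff x=\beta .
\end{equation}
The set $\{h<\lambda\}$ is a bounded interval $(d_1,d_2)$, and the pair $d=(d_1,d_2)$ minimises $g_H$.
\end{lemma}

\begin{proof}
The function $h$ is convex, is bounded away from zero and tends to infinity. So the left side of \eqref{eq:area} is continuous in $\lambda$, vanishes for $\lambda\leq\inf h$, and then increases strictly to infinity. For the solution $\lambda$ we have $d_2-d_1>\beta$. Moreover $\int_{c_1}^{c_2}(1-h/\lambda)\leq\beta$ for all $c\in\cD$, with equality at $c=d$. This inequality is the same as $g_H(c)\geq\lambda$.
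\end{proof}

\subsection{Efficiency of a $(c_1,c_2)$ strategy}
The next lemma provides the function with which we bound competing strategies. Part (i) is a form of the comparison argument in \cite[Theorem 2]{L08}.

\begin{lemma}\label{lem:G}
Let $H\in\cM$ and $c\in\cD$, let $\lambda$ and $d$ be as in Lemma \ref{lem:area}, and put $z=c_2\vee d_2$. The function $G(x)=H(x\wedge z)+\lambda(x-z)^+$ has the following properties.
\begin{enumerate}
\item[(i)] It is the infimum of countably many functions $\alpha H+\alpha'$ with constants $\alpha,\alpha'\geq0$.
\item[(ii)] $G(x)-G(y)\geq\lambda(x-y-\beta)$ for $x\geq y\geq0$.
\item[(iii)] $G\leq g_H(c)V_{H,c}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $G=\varphi\circ H$, where $\varphi(s)=s$ on $[0,H(z)]$ and $\varphi'(H(x))=\lambda/h(x)$ for $x>z$. On $[z,\infty)$ the function $h$ is increasing and at least $\lambda$. So $\varphi$ is concave, increasing and non-negative on $[0,\infty)$. It is the infimum of its supporting lines at rational points.

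(ii) By \eqref{eq:area}, $\int_y^x(\lambda-G')\leq\int_0^\infty(\lambda-h)^+=\lambda\beta$.

(iii) Both sides equal $H$ on $(-\infty,c_2]$, so it suffices to show that $G'\leq g_H(c)$ almost everywhere on $(c_2,\infty)$. Beyond $c_2\vee d_1$ we have $G'\leq\lambda\leq g_H(c)$. If $c_2<x<d_1$, then $h$ is decreasing on $(0,d_1)$. Hence $h(x)$ is at most the mean of $h$ over $(c_1,c_2)$, which is less than $g_H(c)$.
\end{proof}

\begin{lemma}\label{lem:budget}
Let $\omega\in\cO$. Let $F$ be either $H^\omega$ or a function $G$ obtained from $H^\omega$ as in Lemma \ref{lem:G}. For every strategy, every $x$ and every $t\geq0$,
\begin{align*}
F(x)&\geq\e_x\Big[\sum_kD_{T_k}\big(F(Z_k)-F(Y_k)\big)\Big],\\
F(U_t)&\geq\e_x\Big[\sum_{T_k>t}\frac{D_{T_k}}{D_t}\big(F(Z_k)-F(Y_k)\big)\,\Big|\,\cF_t\Big].
\end{align*}
\end{lemma}

\begin{proof}
The function $F$ is continuous and non-decreasing. Without dividends, $D_tF(X_t)$ is a non-negative supermartingale; for $G$ this follows from Lemma \ref{lem:G}(i). Between payments $U$ moves as $X$ does. Optional stopping therefore gives
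\[
\e_x[D_{T_1}F(Z_1)]\leq F(x),\qquad\e_x[D_{T_{k+1}}F(Z_{k+1})]\leq\e_x[D_{T_k}F(Y_k)].
\]
Summing over $k$ proves the first inequality. The same argument, started at time $t$ and conditional on $\cF_t$, proves the second.
\end{proof}

\begin{proposition}\label{prop:eff}
For $\omega\in\cO$ we have $v_*^\omega=H^\omega/\lambda(H^\omega)$ on $(-\infty,0]$. For $c\in\cD$,
\begin{equation}\label{eq:eff}
\cE(c,\omega)=\frac{\lambda(H^\omega)}{g_{H^\omega}(c)},
\end{equation}
and the worst-case efficiency is
\begin{equation}\label{eq:worst}
\uE(c):=\inf_{\omega\in\cO}\cE(c,\omega)=\inf_{H\in\cM}\frac{\lambda(H)}{g_H(c)}=\inf_{y\geq0}\frac{\lambda(W_y)}{g_{W_y}(c)} .
\end{equation}
\end{proposition}

\begin{proof}
Write $H=H^\omega$ and $\lambda=\lambda(H)$. Lemmas \ref{lem:G} and \ref{lem:budget} give $\lambda v_*^\omega\leq G\leq g_H(c)v_c^\omega$ on $\reals$. Taking $c=d$ shows that $v_*^\omega=V_{H,d}$. For general $c$, the ratio $v_c^\omega/v_*^\omega$ is at least $\lambda/g_H(c)$, with equality on $(-\infty,0]$. Since $J_t^{c,\omega}=v_c^\omega(U_t)$, this proves \eqref{eq:eff}.

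For $\rho\geq0$, the inequality $\lambda(H)\geq\rho g_H(c)$ says that $g_H(c')\geq\rho g_H(c)$ for every $c'\in\cD$. These inequalities are linear in $H$, so they pass to positive mixtures and to pointwise limits on $[0,\infty)$. By (W1), $e^x$ is a limit of multiples of $W_y$. Hence, if they hold for every $W_y$, they hold on $\cM$, and by \eqref{eq:Homega} for every $H^\omega$.

It remains to approximate $W_y$ by multiples of Omega scale functions. Take $\omega=\phi\ind_{(-\infty,-y)}$ with $\phi>0$, and put $s=\Phi(q+\phi)>1$. By \eqref{eq:exit}, $H^\omega$ is proportional to $e^{sx}$ on $(-\infty,-y]$, which forces $\kappa=0$. By \eqref{eq:Homega}, $H^\omega(x)$ is then proportional to $\int_0^\infty W_y(x+u)se^{-su}\diff u$. This tends to $W_y(x)$ as $\phi\to\infty$.
\end{proof}

The last step uses only step functions. So $\uE(c)$ is unchanged if $\cO$ is replaced by the class of non-increasing rate functions considered in \cite{M,MR}.

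\section{Verification of minimax optimality}\label{sec:verif}

We now compare double barrier strategies with all other strategies.

\begin{theorem}\label{thm:class}
Under Assumption \ref{A}, for every strategy $\pi$ there is a pair $c\in\cD$ such that
\[
\cE(c,\omega)\geq\cE(\pi,\omega)\qquad\text{for all }\omega\in\cO .
\]
\end{theorem}

\begin{proof}
Run $\pi$ from $x=0$. For non-negative random variables $(a_k)$ write
\[
\langle a\rangle=\e_0\Big[\sum_ke^{-qT_k}a_k\Big].
\]
This functional does not involve $\omega$. By (W2), the supremum of $X$ up to an independent exponential time of rate $q$ is a unit exponential variable. This supremum bounds the total paid, and each $Z_k$, up to that time. Hence $\langle\xi\rangle\leq1$ and $\langle\xi Z\rangle\leq2$.

If $\langle\xi-\beta\rangle=0$, then $v_\pi^\omega(0)=0<v_*^\omega(0)$ for every $\omega$, and any $c$ will do. Otherwise $\mathbb Q[a]=\langle\xi a\rangle/\langle\xi\rangle$ is the expectation for a probability measure. We define
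\[
c_1=\mathbb Q[Y],\qquad c_2=\mathbb Q[Z].
\]
Then $c_1\geq0$ and $c_2-c_1=\mathbb Q[\xi]>\beta$, so $c\in\cD$.

Now fix $\omega$, and write $H=H^\omega$, $\lambda=\lambda(H)$ and $\rho=\cE(\pi,\omega)$. By \eqref{eq:restart} and Tonelli's theorem,
\begin{equation}\label{eq:decomp}
\langle a\rangle=\e_0\Big[\sum_kD_{T_k}a_k\Big]+\int_0^\infty e^{-qt}\,\e_0\Big[\omega(U_t)\,\e_0\Big[\sum_{T_k>t}\frac{D_{T_k}}{D_t}a_k\,\Big|\,\cF_t\Big]\Big]\diff t .
\end{equation}
On the event $\{\omega(U_t)>0\}$ we have $U_t<0$. There, Proposition \ref{prop:eff} and Lemma \ref{lem:budget} give
\[
J_t^{\pi,\omega}\geq\frac\rho\lambda H(U_t)\geq\frac\rho\lambda\,\e_0\Big[\sum_{T_k>t}\frac{D_{T_k}}{D_t}\big(H(Z_k)-H(Y_k)\big)\,\Big|\,\cF_t\Big].
\]
In the same way, $v_\pi^\omega(0)\geq(\rho/\lambda)\,\e_0[\sum_kD_{T_k}(H(Z_k)-H(Y_k))]$. Comparing \eqref{eq:decomp} for $a=\xi-\beta$ and for $a=H(Z)-H(Y)$, term by term, we get
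\begin{equation}\label{eq:linear}
\lambda\,\langle\xi-\beta\rangle\geq\rho\,\langle H(Z)-H(Y)\rangle .
\end{equation}
Since $h$ and $s\mapsto1/s$ are convex, Jensen's inequality yields
\begin{align*}
\frac{\langle H(Z)-H(Y)\rangle}{\langle\xi\rangle}&=\int_0^1\mathbb Q\big[h((1-s)Y+sZ)\big]\diff s\geq\frac{H(c_2)-H(c_1)}{c_2-c_1},\\
\frac{\langle\xi-\beta\rangle}{\langle\xi\rangle}&=1-\beta\,\mathbb Q[1/\xi]\leq\frac{c_2-c_1-\beta}{c_2-c_1}.
\end{align*}
Inserting both bounds in \eqref{eq:linear} gives $\rho\leq\lambda/g_H(c)=\cE(c,\omega)$.
\end{proof}

\begin{theorem}\label{thm:minimax}
Under Assumption \ref{A}, for every non-empty $\cC\subset\cO$,
\[
\rho^*(\cC)=\max_{c\in\cD}\ \inf_{\omega\in\cC}\frac{\lambda(H^\omega)}{g_{H^\omega}(c)} .
\]
The maximiser is unique, and the corresponding strategy attains the supremum in \eqref{eq:minimax}. For $\cC=\cO$, the infimum is given in terms of $W$ alone by \eqref{eq:worst}.
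\end{theorem}

\begin{proof}
Let $F(c)$ denote the infimum. Theorem \ref{thm:class} and \eqref{eq:eff} give $\rho^*(\cC)=\sup F$. This is positive by Theorem \ref{thm:universal}(i) below, whose proof does not use the present section.

Describe $c$ by its midpoint $m$ and its length $L=c_2-c_1$. Then
\begin{equation}\label{eq:mean}
g_H(c)=\frac L{L-\beta}\,M_H(m,L),\qquad M_H(m,L)=\int_{-1/2}^{1/2}h(m+sL)\diff s\geq h(m).
\end{equation}
By Lemma \ref{lem:shape}, $h(m)$ is at least a constant multiple of $e^{c_2/2}$. So the sublevel sets of each $g_H$ are compact in $\cD$. As $F$ is upper semicontinuous, it attains its supremum.

Each $M_H$ is log-convex in $(m,L)$, and $\log(L/(L-\beta))$ is strictly convex in $L$. Hence $-\log F$ is the sum of a convex function and a strictly convex function of $L$. The maximisers therefore form a convex set, and they all have the same length $L$. If there were two of them, we could choose two with midpoints $m\pm\varepsilon$, where $0<\varepsilon<L/2$. Exchanging their right endpoints and using convexity, we find for every $H\in\cM$ that
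\begin{align*}
\frac{M_H(m-\varepsilon,L)+M_H(m+\varepsilon,L)}2&=\frac{L+2\varepsilon}{2L}M_H(m,L+2\varepsilon)+\frac{L-2\varepsilon}{2L}M_H(m,L-2\varepsilon)\\
&\geq M_H(m,L'),
\end{align*}
where $L'=L+4\varepsilon^2/L\in(L,L+2\varepsilon)$. The pair $c'$ with midpoint $m$ and length $L'$ lies in $\cD$, and \eqref{eq:mean} gives
\[
F(c')\geq\frac{1-\beta/L'}{1-\beta/L}\,\max F>\max F .
\]
This contradiction proves uniqueness.
\end{proof}

As the proof shows, the minimax levels solve a convex programme in two variables.

\section{Universal strategies under log-convexity}\label{sec:universal}

For $\theta\geq0$ let $h_\theta(x)=e^x+\theta e^{-\theta x}$. For $\theta>0$ this is proportional to $W'$ in the Brownian model
\begin{equation}\label{eq:BM}
X_t=x+(\theta-1)t+\sqrt2B_t,\qquad q=\theta,
\end{equation}
where $\psi(s)-q=(s-1)(s+\theta)$. For $\theta>1$, the minimum of $h_\theta$ is attained at $a_\theta=2\log\theta/(1+\theta)$ and equals $m_\theta=(1+1/\theta)e^{a_\theta}$. The function $e^{-x}h_\theta(x)$ is strictly decreasing, and it equals $m_\theta$ at a point $b(\theta)\in(0,a_\theta)$. Explicitly,
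\[
b(\theta)=\frac1{1+\theta}\log\frac{\theta}{m_\theta-1}.
\]
We define $b_0=\max_{\theta>1}b(\theta)$. The maximum exists because $a_\theta\to0$ as $\theta\to1$ and as $\theta\to\infty$. Numerically, it is attained near $\theta=6.1$, with $b_0\approx0.2638$ and $e^{-b_0}\approx0.768$. The only numerical fact about $b_0$ used in the proofs is $b_0\geq b(6)>0.26$.

\begin{theorem}\label{thm:universal}
Let $q,\beta>0$ and $\Phi=\Phi(q)$ be arbitrary. Let $\ell>0$ solve $\ell-1+e^{-\ell}=\beta\Phi$, and put $c^b=(b/\Phi,(b+\ell)/\Phi)$.
\begin{enumerate}
\item[(i)] Under Assumption \ref{A}, $\cE(c^{1/e},\omega)\geq e^{-1/e}$ for all $\omega\in\cO$.
\item[(ii)] Under Assumption \ref{B}, $\cE(c^{b_0},\omega)\geq e^{-b_0}$ for all $\omega\in\cO$.
\item[(iii)] In the model \eqref{eq:BM} with $\theta>1$, we have $\rho^*(\cO)\to e^{-b(\theta)}$ as $\beta\downarrow0$. Consequently $e^{-b_0}$ is the infimum of $\rho^*(\cO)$ over all $q,\beta>0$ and all SNLPs that satisfy Assumption \ref{B}.
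\end{enumerate}
\end{theorem}

We divide the proof into three lemmas, and return to $\Phi=1$. The first bounds how far $h$ can fall to the right of a given point.

\begin{lemma}\label{lem:point}
Let $H\in\cM$.
\begin{enumerate}
\item[(a)] For $0<x\leq z$ we have $h(x)\leq x^{-1}e^{x-1}h(z)$. Moreover $b_0\leq1/e$.
\item[(b)] Under Assumption \ref{B}, $h(b_0)\leq e^{b_0}h(z)$ for $z\geq b_0$, and $h(0.4)\leq1.1\,h(z)$ for $z\geq0.4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $e^{x-1}\geq x$, we may assume that $h(x)>h(z)$. A supporting line of $\log h$ at $x$ then has slope $-s<0$, so $h(u)\geq h(x)e^{s(x-u)}$ for all $u>0$. We also have $h(z)\geq H(z)\geq\int_0^zh$. Therefore
\[
h(z)\geq h(x)e^{sx}\max\Big\{e^{-sz},\frac{1-e^{-sz}}s\Big\}\geq\frac{h(x)e^{sx}}{1+s}\geq h(x)\,xe^{1-x}.
\]
In particular $h_\theta(1/e)\leq e^{1/e}h_\theta(z)$ for $z\geq1/e$. The same holds for $0<z<1/e$, because $e^{-x}h_\theta$ is decreasing. Hence $b(\theta)\leq1/e$ for all $\theta>1$.

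(b) Both claims have the form $Ch(z)-h(x)\geq0$, with $C\geq1$ and $z\geq x$. Put $f=h-H$, so that $H(u)=e^uH(0)+\int_0^ue^{u-s}f(s)\diff s$. Then
\[
Ch(z)-h(x)=Cf(z)-f(x)+(Ce^z-e^x)H(0)+\int_0^z\big(Ce^z-e^x\ind_{\{s<x\}}\big)e^{-s}f(s)\diff s .
\]
By Lemma \ref{lem:shape}, there is $\theta\geq0$ such that $f(s)\geq f(x)e^{\theta(x-s)}$ for all $s>0$. Replace $f$ by this minorant and $H(0)$ by $0$. This leaves $f(x)$ unchanged, and all other coefficients are non-negative. Thus
\[
Ch(z)-h(x)\geq\frac{f(x)e^{\theta x}}{1+\theta}\big(Ch_\theta(z)-h_\theta(x)\big),
\]
and it suffices to treat $h_\theta$. For $\theta\leq1$ this function is increasing on $[0,\infty)$, so let $\theta>1$.

The first claim holds because $b_0\geq b(\theta)$ gives $e^{-b_0}h_\theta(b_0)\leq m_\theta$. For the second, we use $\theta^2e^{-\theta s}\leq4e^{-2}s^{-2}$ to get
\[
h_\theta(0.4)-1.1\,h_\theta(z)\leq e^{0.4}-1.1e^z+\int_{0.4}^z\theta^2e^{-\theta s}\diff s\leq\big(e^{0.4}+10e^{-2}\big)-\Big(1.1e^z+\frac{4e^{-2}}z\Big).
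\]
The first bracket is less than $2.85$. Since $e^z\geq\sqrt e\,(z+\frac12)$, the second is at least $0.9+1.8z+0.54/z\geq0.9+2\sqrt{0.972}>2.87$.
\end{proof}

The second lemma passes from pointwise bounds to an arbitrary transaction cost, with the same constant.

\begin{lemma}\label{lem:cost}
Let $H\in\cM$, $b\in[0.26,1/e]$ and $x_1>b$. Suppose that $h(b)\leq e^bh(z)$ for $z\geq b$, and that $h(x_1)\leq Ch(z)$ for $z\geq x_1$, where
\begin{equation}\label{eq:C}
1\leq C\leq\min\big\{e^{2b-x_1},\ e^b(3+x_1)/4\big\}.
\end{equation}
Then $g_H(b,b+\ell)\leq e^b\lambda(H)$ for every $\beta>0$.
\end{lemma}

\begin{proof}
Put $\eta=e^{-\ell}$, so that $\ell-\beta=1-\eta$. Let $\lambda$ and $d$ be as in Lemma \ref{lem:area}, and set
\[
I=H(b+\ell)-H(b),\qquad R=\frac{I}{(1-\eta)\lambda},\qquad\delta=d_2-d_1-\beta .
\]
We must show that $R\leq e^b$. We first prove
\begin{equation}\label{eq:geom}
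d_2-d_1\geq\ell,\qquad\delta\leq1-d_1,\qquad d_2\leq\ell+\eta .
\end{equation}
Since $h(d_2)=\lambda$ and $e^{-x}h$ is non-increasing, $h(x)\geq\lambda e^{x-d_2}$ for $x\leq d_2$. By \eqref{eq:area}, $\beta\leq d_2-d_1-1+e^{d_1-d_2}$, which gives the first inequality. Next, $\lambda\delta=H(d_2)-H(d_1)$, where $H(d_2)\leq h(d_2)=\lambda$ and $H(d_1)\geq\lambda d_1$. This gives the second inequality, and the third is a restatement of it.

\emph{Case 1: $d_1\leq b$ and $d_2\leq b+\ell$.} With respect to the measure $e^x\mathrm dx$, the mean of the non-increasing function $e^{-x}h$ over $(b,b+\ell)$ is at most its mean over $(d_1,d_2)$. Therefore
\[
R=\frac{g_H(b,b+\ell)}{g_H(d)}\leq\frac{g_{\exp}(b,b+\ell)}{g_{\exp}(d)}\leq\frac{e^{b+\ell}}{\lambda(\exp)}=e^b,
\]
because \eqref{eq:area} gives $\lambda(\exp)=e^\ell$.

\emph{Case 2: $d_1\leq b$ and $d_2>b+\ell$.} The function $w=1-h/\lambda$ is concave and positive on $(d_1,d_2)$, with integral $\beta$. By \eqref{eq:geom} we have $\eta>b$, and each of the intervals $(d_1,b)$ and $(b+\ell,d_2)$ has length at most $\gamma=\max\{b,\eta-b\}$.

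Let $\alpha=w(b)+w(b+\ell)$. The function $w$ lies above its chord on $[b,b+\ell]$ and below the extended chord elsewhere. So its integral over $[b,b+\ell]$ is at least $\alpha\ell/2$, while its integral over the two outer intervals together is at most $\alpha(\gamma+\gamma^2/(2\ell))$. It follows that
\[
\int_b^{b+\ell}w\geq\beta s^2,\qquad\text{where }s=\frac\ell{\ell+\gamma}.
\]
Hence $I/\lambda\leq\ell-\beta s^2=1-\eta+\beta(1-s^2)$. The inequality $u\coth u\leq1+u^2/3$ at $u=\ell/2$ gives $\beta/(1-\eta)\leq\ell/2+\ell^2/12$. Thus
\[
R-1\leq\Big(\frac\ell2+\frac{\ell^2}{12}\Big)(1-s^2)=\Big(\frac12+\frac\ell{12}\Big)\gamma s(1+s).
\]
We have $e^b-1>\max\{b,0.29\}$, and there are three possibilities.
\begin{itemize}
\item If $\ell\leq1/2$, then $R-1<0.28$.
\item If $\gamma=b$, then $\eta>0.26$ gives $\ell<1.35$ and $s<0.84$. So $R-1<0.95\,b$.
\item If $\ell>1/2$ and $\gamma=\eta-b>b$, then $\gamma<0.35$, $\ell<0.66$ and $s<0.72$. So $R-1<0.25$.
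\end{itemize}

\emph{Case 3: $d_1>b$.} We now let the cost vary, and regard all quantities as functions of $\ell$. As $\ell$ decreases, $\lambda$ decreases and $d_1$ does not decrease. So all smaller values of $\ell$ also belong to Case 3. By \eqref{eq:area}, $\lambda\beta=\int(\lambda-h)^+$, whose derivative in $\lambda$ is the continuous function $d_2-d_1$. Hence $\mathrm d\beta/\mathrm d\log\lambda=\delta>0$. Since $\mathrm d\beta/\mathrm d\ell=1-\eta$,
\[
\frac{\mathrm d\log R}{\mathrm d\ell}=\frac{h(b+\ell)}I-\frac\eta{1-\eta}-\frac{1-\eta}\delta .
\]
Moreover $R(0+)=h(b)/\inf h\leq e^b$, because $h$ attains its minimum to the right of $b$.

Suppose that the claim fails. By the mean value theorem, there is an $\ell$ in Case 3 at which $R>e^b$ and $R'>0$. At this $\ell$, using \eqref{eq:geom},
\begin{equation}\label{eq:cross}
\frac{h(b+\ell)}\lambda>e^b\Big(\eta+\frac{(1-\eta)^2}\delta\Big)\geq e^b\Big(1-\frac\delta4\Big)\geq e^b\,\frac{3+d_1}4 .
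\end{equation}
Note that $b+\ell<d_2$, that $h(d_1)=\lambda$, and that $h$ is decreasing on $(0,d_1]$. Again there are three possibilities.
\begin{itemize}
\item If $b+\ell\geq d_1$, the left side of \eqref{eq:cross} is at most $1$, while the right side exceeds $e^{0.26}\cdot3.26/4>1$.
\item If $x_1\leq b+\ell<d_1$, then $h(b+\ell)\leq h(x_1)\leq C\lambda$. By \eqref{eq:C}, this contradicts \eqref{eq:cross}.
\item If $b+\ell<x_1\wedge d_1$, the hypotheses give $h(x)\leq\lambda e^{2b-x}$ at $x=b$ and at $x=x_1\wedge d_1$. By log-convexity the same bound holds in between. Integrating it gives $I\leq\lambda e^b(1-\eta)$, that is, $R\leq e^b$.
\end{itemize}
Each possibility leads to a contradiction.
\end{proof}

The third lemma solves the minimax problem for a vanishing cost. In this limit only two models matter, namely classical ruin and the absence of bankruptcy.

\begin{lemma}\label{lem:small}
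For $x>0$ let $r(x)=\min\{e^{-x},\ \inf W'/W'(x)\}$, where the infimum is over $(0,\infty)$. As $\beta\downarrow0$, we have $\uE(x,x+\sqrt\beta)\to r(x)$ and $\rho^*(\cO)\to\sup_{x>0}r(x)$.
\end{lemma}

\begin{proof}
Take $H=\exp$ and $H=W$ in \eqref{eq:worst}. For each of them $\lambda(H)\to\inf h$, by \eqref{eq:area}. So \eqref{eq:mean} gives $\uE(c)\leq(1+o(1))\,r(m)$ uniformly in $c$, where $m$ is the midpoint of $c$. With Theorem \ref{thm:class}, this proves both upper bounds.

For the lower bounds, let $y\geq0$ and $z>0$. If $z\leq x$, then $W'(x+y)\leq e^xW'(z+y)$ by Lemma \ref{lem:shape}. If $z>x$, then $W'(x+y)\leq\max\{W'(x),W'(z+y)\}$ by convexity. In both cases $W'(z+y)\geq r(x)W'(x+y)$, so $\lambda(W_y)\geq r(x)W'(x+y)$. On the other hand, for $\beta<1$,
\[
g_{W_y}(x,x+\sqrt\beta)\leq\frac{e^{\sqrt\beta}}{1-\sqrt\beta}\,W'(x+y).
\]
The result follows from \eqref{eq:worst}.
\end{proof}

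\begin{proof}[Proof of Theorem \ref{thm:universal}]
For (i) and (ii) we apply Lemma \ref{lem:cost} to $H^\omega$ and use \eqref{eq:eff}. The bounds on $h$ come from Lemma \ref{lem:point}. For (i), take $b=1/e$, $x_1=1/2$ and $C=2/\sqrt e<1.22$. Both terms in the minimum in \eqref{eq:C} exceed $1.26$. For (ii), take $b=b_0\in[0.26,1/e]$, $x_1=0.4$ and $C=1.1$. The two terms are at least $e^{0.12}>1.12$ and $0.85\,e^{0.26}>1.102$.

In the model \eqref{eq:BM} we have $r(x)=\min\{e^{-x},m_\theta/h_\theta(x)\}$. The first term is decreasing, the second is increasing on $(0,a_\theta)$, and they are equal at $b(\theta)<a_\theta$. So $\sup r=e^{-b(\theta)}$, and (iii) follows from Lemma \ref{lem:small} and (ii).
\end{proof}

\section{Other bankruptcy clocks}\label{sec:clock}

We now replace the exponential clock by any $[0,\infty]$-valued variable $\zeta$ independent of $\cF_\infty$. A payment at time $T_k$ is received if $A_{T_k}\leq\zeta$. With $S(a)=\p(\zeta\geq a)$, the performance function becomes
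\[
v_\pi^{\omega,S}(x)=\e_x\Big[\sum_ke^{-qT_k}S(A_{T_k})(\xi_k-\beta)\Big].
\]
For $\omega=\ind_{(-\infty,0)}$, the choice $\zeta=0$ gives classical ruin, and a constant $\zeta>0$ gives the cumulative Parisian ruin of \cite{GR}. In general the state is now the pair $(U,A)$. We can bound the value of this problem without solving it.

\begin{theorem}\label{thm:clock}
Under Assumption \ref{A}, let $\omega\in\cO$ and $c\in\cD$, and let the independent clock have any law. Then, for every strategy $\pi$ and every $x\in\reals$,
\[
v_c^{\omega,S}(x)\geq\uE(c)\,v_\pi^{\omega,S}(x).
\]
\end{theorem}

\begin{proof}
The function $S$ is non-increasing and left-continuous. It is therefore a bounded pointwise limit of strictly positive, non-increasing $C^1$ functions, each with a bounded derivative. By dominated convergence, we may assume that $S$ is such a function. Put $\rho=\uE(c)$ and $\tau=\tau_{c_2}$, and let
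\[
u(x,a)=v_c^{\omega,S(a+\cdot)}(x),\qquad a\geq0 .
\]
Then $u>0$, and $u$ is $C^1$ in $a$, with $\partial_au$ non-positive and bounded for $x\leq c_2$. For such $x$,
\begin{equation}\label{eq:u}
u(x,a)=\e_x\big[e^{-q\tau}u(c_2,a+A_\tau)\big],
\end{equation}
and the same identity holds for $\partial_au$. On $\{\tau<\infty\}$ we have
\[
u(c_2,a)-u(c_2,a+A_\tau)=-\int_0^\tau\omega(X_t)\,\partial_au(c_2,a+A_\tau-A_t)\diff t .
\]
Multiply by $e^{-q\tau}$, take expectations and use the Markov property at time $t$. With $p_a=-\omega\,\partial_au(\cdot,a)\geq0$, we get
\[
u(x,a)=u(c_2,a)e^{x-c_2}-\e_x\Big[\int_0^\tau e^{-qt}p_a(X_t)\diff t\Big].
\]
By Lemma \ref{lem:rep}, $u(\cdot,a)$ agrees on $(-\infty,c_2]$ with a continuous $H_a\in\cM$, which depends measurably on $a$.

For $x\geq c_2$ we have $u(x,a)=S(a)(x-c_1-\beta)+u(c_1,a)$. Hence $g_{H_a}(c)=S(a)$ and $u(\cdot,a)=S(a)V_{H_a,c}$. By \eqref{eq:worst}, $\lambda(H_a)\geq\rho S(a)$. Let $G_a$ be the function that Lemma \ref{lem:G} associates with $H_a$ and $c$. It equals $u(\cdot,a)$ on $(-\infty,c_2]$, and
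\begin{equation}\label{eq:Ga}
G_a\leq u(\cdot,a),\qquad G_a(x)-G_a(y)\geq\rho S(a)(x-y-\beta)\quad\text{for }y\geq0,\ x\geq y+\beta .
\end{equation}

We claim that, without dividends, $N_t=e^{-qt}G_{a+A_t}(X_t)$ is a right-continuous supermartingale. From a point below $c_2$ until $X$ reaches $c_2$, it is a martingale by \eqref{eq:u}. From a point in $[c_2,\infty)$ until the first passage below $0$, the process $A$ is constant. On such a stretch, $e^{-qt}H_{a+A_t}(X_t)$ is a martingale by \eqref{eq:mix} and (W3), so $N$ is a supermartingale by Lemma \ref{lem:G}(i). The two kinds of stretches alternate, and only finitely many occur in bounded time because $X$ is c\`adl\`ag. This proves the claim.

The telescoping argument of Lemma \ref{lem:budget} now applies. With \eqref{eq:Ga} it gives, for any $\pi$,
\[
u(x,0)\geq G_0(x)\geq\e_x\Big[\sum_ke^{-qT_k}\big(G_{A_{T_k}}(Z_k)-G_{A_{T_k}}(Y_k)\big)\Big]\geq\rho\,v_\pi^{\omega,S}(x).\qedhere
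\]
\end{proof}

After any history that the company survives, the remaining problem is of the same type, with the residual clock. So the minimax strategy for $\cO$, and the strategies of Theorem \ref{thm:universal} under their respective assumptions, keep their guarantees at all times when both the rate function and the law of the clock are unknown.

\section{Numerical illustration}\label{sec:num}

Consider the Brownian model \eqref{eq:BM} as $\beta\downarrow0$. By Lemma \ref{lem:small}, paying dividends at level $x$ has worst-case efficiency $r(x)$. The table compares three levels: the level $0+$, which is optimal without bankruptcy, the level $a_\theta$, which is optimal under classical ruin, and the minimax level $b(\theta)$. The entries are rounded values of the closed formulas in Section \ref{sec:universal}.

\begin{center}
\begin{tabular}{c|cc|ccc}
$\theta$ & $a_\theta$ & $b(\theta)$ & $r(0+)$ & $r(a_\theta)$ & $r(b(\theta))$\\ \hline
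$2$ & $0.462$ & $0.123$ & $0.794$ & $0.630$ & $0.884$\\
$6$ & $0.512$ & $0.264$ & $0.278$ & $0.599$ & $0.768$\\
$20$ & $0.285$ & $0.187$ & $0.067$ & $0.752$ & $0.830$
\end{tabular}
\end{center}

Ignoring bankruptcy carries no universal guarantee, since $r(0+)=m_\theta/(1+\theta)\to0$ as $\theta\to\infty$. Planning for classical ruin can forfeit about two fifths of the attainable value. For $\theta=6$, the minimax level is about half the classical barrier, and it reduces the worst-case loss from $40\%$ to $23\%$.

\end{document}
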